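\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Av}{Av}

\title{The Optimal Discretization Term for Neural Network Drift Estimation from Independent Diffusion Paths}
\author{Claude}
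\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the estimation, on a cube, of one component of the drift of a diffusion from $N$ independent paths sampled with step $\Delta$. The coefficients are Lipschitz and the noise may be degenerate. In this setting Zhao, Liu and Hoffmann proved an oracle inequality for sparse neural networks whose discretization term is $\Delta$. Under the same assumptions, we construct a reweighted loss whose remainder is polynomially smaller whenever $\Delta$ polynomially dominates the stochastic term. If the target is $\beta$-H\"older on the cube, we show that the original estimator already has the discretization term $\Delta^{\min(\beta,3/2)}$. If it is $\beta$-H\"older on a neighborhood of the cube, a two-step loss gives $\Delta^{\min(\beta,3)}$. For every $\beta\ge1$ and every dimension $d\ge2$, we prove that no estimator can improve either of these two exponents. Up to logarithms, the number of observations per path needed for the parametric rate is therefore $N^{2/3}$ or $N^{1/3}$, where the earlier bound asks for $N$.
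\end{abstract}

\section{Introduction}

We examine how the sampling step limits the accuracy of neural network estimators of a drift. Let $X$ be the $\RR^d$-valued solution of
\begin{equation}\label{eq:sde}
\dd X_t=b(X_t)\,\dd t+\sigma(X_t)\,\dd B_t ,
\end{equation}
driven by a $d$-dimensional Brownian motion $B$ that is independent of $X_0$. The coefficients $b:\RR^d\to\RR^d$ and $\sigma:\RR^d\to\RR^{d\times d}$ are unknown and Lipschitz. The matrix $\sigma$ may be singular, and $X_0$ need not have a density. The data are the values of $N$ independent copies $X^{(1)},\dots,X^{(N)}$ of $X$ at the times
\[
t_m=m\Delta,\qquad 0\le m\le M,\qquad \Delta=T/M,
\]
where the horizon $T$ is fixed. For a given coordinate $i$, the target is $f_0=b^i\one_D$ with $D=[0,1]^d$.

\subsection{Literature Review}

Regression of the rescaled increments on the current state is a standard way to estimate a drift. See \citet{Hoffmann1999} and \citet{Comte2007} for one long path, and \citet{Denis2021} for independent paths; continuously observed independent paths are treated by \citet{Comte2020}. \citet{Oga2024} combined this regression with the sparse networks of \citet{SH2020} for a mixing diffusion. The work closest to ours is \citet{ZLH2025}. For the model above, their Theorem 2.1 states that
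\begin{equation}\label{eq:old}
\calR(\hat f,f_0)\le 4\Psi(\hat f)+6\inf_{f\in\calF}\calR(f,f_0)+CF^2\Big(\Delta+\frac{H+s\log 4F}{N}\Big).
\end{equation}
Here $\calR$ is the prediction risk, $\Psi$ is the training error, and $H$ measures the complexity of the network class $\calF$; all are defined in Section~\ref{sec:setting}. Such estimators are applied to classification by \citet{ZFL2026}. The term $\Delta$ also appears in \citet{Oga2024} and in the recent extension to L\'evy noise by \citet{Noguchi2026}. Those two papers obtain leading constants arbitrarily close to one, under mixing.

Smaller discretization errors are known when all the coefficients are smooth. \citet{Kessler1997} uses higher-order expansions in parametric models. Higher-order difference quotients were proposed by \citet{Stanton1997} and studied further by \citet{FanZhang2003} and \citet{Wanner2023}. For neural estimation of the diffusion matrix, \citet{Ribordy2026} obtains a term $\Delta^2$ with $C^2$ coefficients and elliptic noise, by centering the responses at their conditional means. At the other extreme, \citet{GHR2004} show that estimating a scalar elliptic diffusion at a fixed step is an ill-posed inverse problem. These results do not determine the best discretization term under the assumptions of \eqref{eq:old}.

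\subsection{Contribution and Organization of This Paper}

Theorem~\ref{thm:main} replaces the constants $4$ and $6$ in \eqref{eq:old} by $1+\varepsilon$ and improves the remainder in two ways.

Part (a) uses exactly the assumptions of \eqref{eq:old}. We reweight observed increments so that they imitate increments over a shorter time. This reduces $\Delta+H/N$ to
\begin{equation}\label{eq:new}
\frac HN+\Delta\Big(\frac{H}{N\Delta}\Big)^{\frac1{d+6}}+\Delta^{1+\frac1{3d+30}} .
\end{equation}
The order of \eqref{eq:new} is never larger than that of $\Delta+H/N$, and it is $o(\Delta)$ whenever $\Delta\to0$ and $H/N=o(\Delta)$.

Part (b) uses smoothness of the single component $b^i$, while $\sigma$ and the other components of $b$ remain merely Lipschitz. The resulting discretization terms are as follows, for any $\beta\ge1$.
\begin{center}
\begin{tabular}{lcccc}
\hline
$b^i$ is $\beta$-H\"older on & bound \eqref{eq:old} & original loss & two-step loss & best possible\\
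\hline
$D$ & $\Delta$ & $\Delta^{\beta\wedge3/2}$ & $\Delta^{\beta\wedge3/2}$ & $\Delta^{\beta\wedge3/2}$\\
a neighborhood of $D$ & $\Delta$ & $\Delta^{\beta\wedge2}$ & $\Delta^{\beta\wedge3}$ & $\Delta^{\beta\wedge3}$\\
\hline
\end{tabular}
\end{center}
The last column is Theorem~\ref{thm:lower}, which applies to all estimators. The exponent stops at $3/2$ because a degenerate diffusion can cut a corner of $D$. It stops at $3$ because a diffusion with Lipschitz coefficients can live on a curve with only three uniformly bounded derivatives. The first obstruction occurs even for constant targets, and the second for affine ones.

The two-step loss is regression on Stanton's second-order quotient, and our empirical process arguments are standard. The new ingredients are the reweighted loss, a boundary estimate that needs no ellipticity (Lemma~\ref{lem:boundary}), and the least favorable models.

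Section~\ref{sec:setting} contains the setting and the results. Section~\ref{sec:examples} gives examples, including the least favorable models. Section~\ref{sec:proofs} proves the results, with four lemmas proved in the appendix.

\subsection{Notations}

We use $|\cdot|$ for the Euclidean and Frobenius norms, and put $\|f\|_\infty=\sup_D|f|$. Let $D_r=[-r,1+r]^d$, $\rho(y)=\operatorname{dist}(y,D)$ and $V=1+\rho$. Solutions of \eqref{eq:sde} are defined for all $t\ge0$. The solution started at $y$ is $X^y$, and $P_tu(y)=\EE u(X^y_t)$. Conditional expectation given $X_0$ and $(B_t)_{t\le t_m}$ is denoted by $\EE_m$, and the quadratic Wasserstein distance by $\calW_2$. The constant $C$ may change from line to line. It depends only on the quantities allowed in the theorem being proved. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide such constants.

\section{Mathematical Setting and Main Result}\label{sec:setting}

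The network class, the risk and Assumptions~\ref{as:lip} and~\ref{as:par} are those of \citet{ZLH2025}. Only the choice of loss is wider.

\subsection{Neural Network Class for Estimation}

Fix a depth $L$ and widths $\mathbf p=(d,p_1,\dots,p_L,1)$. A network is a map
\[
f(x)=W_L\,\varsigma_{\mathbf v_L}\cdots W_1\,\varsigma_{\mathbf v_1}W_0x,\qquad \varsigma_{\mathbf v}(y)=\big(\max(y_j-v_j,0)\big)_j ,
\]
with matrices $W_l$ and vectors $\mathbf v_l$ of the corresponding sizes. The class $\calF=\calF(L,\mathbf p,s,F)$ consists of the functions $f\one_D$ such that all parameters of $f$ lie in $[-1,1]$, at most $s$ of them are nonzero, and $\|f\|_\infty\le F$. Its complexity enters through
\[
H=s\,(L\log s+\log d+\log N).
\]

\subsection{Estimator and Loss Functions}

Let $Y_m=(X^i_{t_{m+1}}-X^i_{t_m})/\Delta$. A superscript $(n)$ means that a quantity is computed from the $n$-th path. Our losses have the form
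\begin{equation}\label{eq:loss}
\calQ(f)=\frac1{NM}\sum_{n=1}^N\sum_{m=0}^{M-1}\sum_{j=0}^{k-1}c^{(n)}_{m,j}\Big(Y^{(n)}_{m+j}-f\big(X^{(n)}_{t_m}\big)\Big)^2 .
\end{equation}
The weights may be negative. They vanish when $m+j\ge M$, so $\calQ$ depends only on the data. We use three choices.

\paragraph{One-step loss.} Take $k=1$ and $c_{m,0}=1$. This is the loss in \eqref{eq:old}.

\paragraph{Two-step loss.} Take $k=2$, with weights $(\frac32,-\frac12)$ for $m\le M-2$ and $(1,0)$ for $m=M-1$.

\paragraph{Reweighted loss of order $J$.} For an integer $J\ge1$, take $k=J+1$. Let $\ell=\lceil\Delta^{-1/2}\rceil$ and $\xi_m=(X_{t_{m+1}}-X_{t_m})/\sqrt\Delta$. For $\ell\le m\le M-J-1$, define
\begin{gather*}
\hat a_m=\frac1\ell\sum_{l=m-\ell}^{m-1}\xi_l\xi_l^\top,\qquad S_m=(J-1)\big(\hat a_m+J^{-4}I_d\big)^{-1},\\
w_m(z)=\det(I_d+\hat a_mS_m)^{1/2}\exp\big(-\tfrac12z^\top S_mz\big),\\
c_{m,j}=J\,\one_{\{j<J\}}-J\,w_m(\xi_m)\,\one_{\{j\ge1\}}+\one_{\{j=J\}} .
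\end{gather*}
For the other values of $m$ the weights are $(1,0,\dots,0)$. The case $J=1$ is the one-step loss.

The factor $w_m(\xi_m)$ acts as a likelihood ratio that shortens the step following $t_m$ from $\Delta$ to $\Delta/J$. The first two terms of $c_{m,j}$ therefore compare two time windows of length $J\Delta$ that are shifted by only $\Delta/J$. Their difference isolates the drift on $[t_m,t_m+\Delta/J]$, apart from a contribution at the far end, which the third term compensates.

\medskip
For an estimator $\hat f$ with values in $\calF$, the training error for the chosen loss is
\[
\Psi(\hat f)=\EE\Big[\calQ(\hat f)-\inf_{f\in\calF}\calQ(f)\Big].
\]
Let $\mu$ be the average of the laws of $X_{t_0},\dots,X_{t_{M-1}}$, and let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$. The risk is the mean squared error along an independent path,
\[
\calR(\hat f,f_0)=\EE\|\hat f-f_0\|_\mu^2 .
\]

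\subsection{Assumptions and Main Result}

\begin{assumption}\label{as:lip}
We have $\EE|X_0|^2<\infty$, and $b$ and $\sigma$ are Lipschitz on $\RR^d$ with constants $L_b$ and $L_\sigma$.
\end{assumption}

Write $C_b=\sup_D|b|$ and $C_\sigma=\sup_D|\sigma|$.

\begin{assumption}\label{as:par}
$F\ge\max(C_b,1)$, $C_\sigma>0$, $L\ge1$, $s\ge2$, $N\ge2$ and $\Delta\le1$.
\end{assumption}

For a cube $E$, let $\mathcal C^\beta(E,K)$ be the H\"older ball of radius $K$. Its norm is the sum of the suprema of the derivatives of order less than $\beta$ and of the $(\beta-\lceil\beta\rceil+1)$-H\"older seminorms of the derivatives of order $\lceil\beta\rceil-1$. For $\beta\ge1$, $r\in[0,1]$ and $K>0$, consider the condition
\begin{equation}\label{eq:smooth}
b^i|_{D_r}\in\mathcal C^\beta(D_r,K),
\end{equation}
and put
\[
\gamma=\begin{cases}\beta\wedge\frac32&\text{if }r=0,\\ \beta\wedge3&\text{if }r>0.\end{cases}
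\]
Under Assumption~\ref{as:lip}, condition \eqref{eq:smooth} always holds with $\beta=1$ and some $K$.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:lip} and~\ref{as:par} hold and let $\varepsilon\in(0,1]$. Every estimator $\hat f$ with values in $\calF$ satisfies
\begin{equation}\label{eq:main}
\calR(\hat f,f_0)\le(1+\varepsilon)\Big(\Psi(\hat f)+\inf_{f\in\calF}\calR(f,f_0)\Big)+CF^2\,\mathcal E ,
\end{equation}
where $\mathcal E$ depends on the loss as follows.
\begin{enumerate}
\item[(a)] For the reweighted loss of any order $1\le J\le\Delta^{-1/(3d+30)}$,
\[
\mathcal E=\frac\Delta J+J^{d+5}\,\frac HN .
\]
\item[(b)] Under \eqref{eq:smooth},
\[
\mathcal E=\Delta^{\gamma\wedge2}+\frac HN\ \text{ for the one-step loss},\qquad
\mathcal E=\Delta^{\gamma}+\frac HN\ \text{ for the two-step loss}.
\]
\end{enumerate}
The constant $C$ depends only on $\varepsilon,d,T,C_b,C_\sigma,L_b,L_\sigma$, and in (b) also on $\beta,r,K$.
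\end{thm}

\begin{rem}\label{rem:J}
Part (a) with $J=1$ implies \eqref{eq:old}; in that case the constant produced by the proof does not depend on $d$. To obtain \eqref{eq:new}, take $J=1$ if $\Delta\le H/N$, and otherwise
\[
J=\Big\lfloor\min\big\{(N\Delta/H)^{1/(d+6)},\ \Delta^{-1/(3d+30)}\big\}\Big\rfloor .
\]
This choice involves no unknown quantity. The losses in (b) do not use $\beta$ or $r$.
\end{rem}

\begin{rem}\label{rem:star}
In (b), the leading constant can be made exactly one by the star procedure of \citet{Audibert2007}. Let $\hat f_1$ minimize $\calQ$ over $\calF$, and let $\hat f_\star$ minimize $\calQ$ over the union of the segments $[\hat f_1,f]$, $f\in\calF$. Then $\calR(\hat f_\star,f_0)\le\inf_{f\in\calF}\calR(f,f_0)+CF^2\mathcal E$.
\end{rem}

Let $\mathcal M(\beta,r,K)$ be the set of models that satisfy Assumption~\ref{as:lip} and \eqref{eq:smooth}, with $C_\sigma>0$ and $C_b,C_\sigma,L_b,L_\sigma\le3$.

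\begin{thm}\label{thm:lower}
Let $d\ge2$, $\beta\ge1$, $r\in[0,1]$ and $K>0$.
\begin{enumerate}
\item[(a)] There is $c=c(\beta,K,T)>0$ with the following property. For all $N,M\ge1$, the set $\mathcal M(\beta,r,K)$ contains two models such that every estimator satisfies
\[
\calR(\hat f,f_0)\ge c\,(NM)^{-\gamma/(\gamma+1)}
\]
in at least one of them.
\item[(b)] Let $\gamma'>\gamma$ and $A>0$. For all large $N$ there are $M$ and a network class $\calF$ with $F=3$, satisfying Assumption~\ref{as:par}, for which no estimator obeys
\[
\calR(\hat f,f_0)\le(\log N)^A\Big(\inf_{f\in\calF}\calR(f,f_0)+\frac HN+\Delta^{\gamma'}\Big)
\]
throughout $\mathcal M(\beta,r,K)$.
\end{enumerate}
In both parts the estimator is an arbitrary measurable function of the data.
\end{thm}

We next specialize to the compositional class $\mathcal G(q,\mathbf d,\mathbf d^*,\boldsymbol\beta,K)$ of \citet{SH2020}. Its elements are the maps $g_q\circ\dots\circ g_0$ on $D$. Here $g_l$ sends a cube of $\RR^{d_l}$ into a cube of $\RR^{d_{l+1}}$, with endpoints bounded by $K$. Each coordinate of $g_l$ depends on at most $d^*_l$ variables and lies in a $\beta_l$-H\"older ball of radius $K$. Set
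\[
\beta_l^*=\beta_l\prod_{j>l}(\beta_j\wedge1),\qquad
\phi_N=\max_lN^{-\frac{2\beta_l^*}{2\beta_l^*+d_l^*}},\qquad
R_N=\phi_N\log^3N,\qquad \beta_\circ=1\vee\min_l\beta_l .
\]

\begin{cor}\label{cor:comp}
Let Assumptions~\ref{as:lip} and~\ref{as:par} hold, with $f_0|_D\in\mathcal G(q,\mathbf d,\mathbf d^*,\boldsymbol\beta,K)$ and a fixed $F\ge K$. Take $L\asymp\log N$, $s\asymp N\phi_N\log N$ and $\min_{1\le l\le L}p_l\gtrsim N\phi_N$, with sufficiently large lower constants. Suppose that $\Psi(\hat f)\lesssim R_N$.
\begin{enumerate}
\item[(i)] For the one-step and two-step losses, $\calR(\hat f,f_0)\lesssim R_N+\Delta^{\beta_\circ\wedge3/2}$.
\item[(ii)] For the two-step loss, if \eqref{eq:smooth} holds with $r>0$, then $\calR(\hat f,f_0)\lesssim R_N+\Delta^{\beta\wedge3}$.
\item[(iii)] For the reweighted loss with $J$ as in Remark~\ref{rem:J},
\[
\calR(\hat f,f_0)\lesssim R_N+\Delta(R_N/\Delta)^{1/(d+6)}+\Delta^{1+1/(3d+30)}.
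\]
\end{enumerate}
\end{cor}

\citet{ZLH2025} obtain the rate $R_N$ when $\Delta\lesssim R_N$. If all $\beta_l\ge3/2$, part (i) shows that $\Delta\lesssim R_N^{2/3}$ suffices, for the same estimator and the same class of models.

\section{Examples}\label{sec:examples}

We first apply the upper bounds to a smooth drift, and then construct the models used for Theorem~\ref{thm:lower}.

\subsection{A Smooth Compositional Drift}

The simulations of \citet{ZLH2025} use $b^1(x)=-x_1+g(x_1+\dots+x_d)$ with $g$ infinitely differentiable. This function lies in compositional classes of arbitrarily high smoothness, so $R_N\lesssim N^{-1+\delta}$ can be arranged for any $\delta>0$. To guarantee this rate, \eqref{eq:old} requires $M\gtrsim N^{1-\delta}$. By Theorem~\ref{thm:main}(b), $M\asymp N^{1/2}$ suffices for the one-step loss and $M\asymp N^{1/3}$ for the two-step loss.

\subsection{Least Favorable Models}\label{sec:models}

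Take $i=1$, without loss of generality. Let $\eta,v:\RR\to\RR$ be smooth functions with
\begin{equation}\label{eq:etav}
|\eta|\le\tfrac12,\qquad |\eta'|,\ |\eta''|,\ |v'|,\ |v''|,\ |v'''|\le1 .
\end{equation}
Consider the curve $\mathbf x(z)=(z,v(z),\frac12,\dots,\frac12)$. Let $f:\RR^d\to\RR$ be $1$-Lipschitz, with
\begin{equation}\label{eq:oncurve}
\|f\|_\infty\le1,\qquad f(\mathbf x(z))=\eta'(z)/4\quad\text{for all }z\in\RR .
\end{equation}
For $\theta\in\{0,1\}$, let
\begin{equation}\label{eq:Z}
\dd Z_t=\tfrac\theta4\eta'(Z_t)\,\dd t+\sqrt{1+\theta\eta(Z_t)}\,\dd B^1_t,\qquad Z_0\sim\calN(0,1).
\end{equation}
By It\^o's formula, $X=\mathbf x(Z)$ solves \eqref{eq:sde} with
\begin{align*}
b^1(x)&=\theta f(x),& b^2(x)&=\big(\tfrac\theta4v'\eta'+\tfrac12v''(1+\theta\eta)\big)(x_1),\\
\sigma^{11}(x)&=\sqrt{1+\theta\eta(x_1)},& \sigma^{21}(x)&=v'(x_1)\sqrt{1+\theta\eta(x_1)},
\end{align*}
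and all other entries equal to zero. By \eqref{eq:etav} and \eqref{eq:oncurve}, $C_b,C_\sigma,L_b,L_\sigma\le3$. The two targets are $0$ and $f\one_D$.

We use three choices of $(\eta,v,f)$, with a scale $h\in(0,1]$ and a constant $c_0>0$.

\paragraph{I. An oscillating target.} When $\gamma=\beta$, take
\[
v=\tfrac12,\qquad \eta(z)=4c_0h^{\beta+1}\sin(z/h),\qquad f(x)=c_0h^\beta\cos(x_1/h).
\]

\paragraph{II. An affine target on an oscillating curve.} When $r>0$ and $\beta>3$, take
\[
v(z)=\tfrac12+\tfrac12h^3\cos(z/h),\qquad \eta(z)=4c_0h^4\sin(z/h),\qquad f(x)=c_0(2x_2-1).
\]

\paragraph{III. A constant target and a line cutting a corner.} When $r=0$ and $\beta>3/2$, fix $\eta_0\in C_c^\infty(\RR)$ with $\eta_0(z)=z$ on $[0,1]$. Put $u(x)=\min\{x_1,\,h+\max(-x_2,0)\}$ and take
\[
v(z)=h-z,\qquad \eta(z)=4c_0h^2\eta_0(z/h),\qquad f(x)=c_0h\,\eta_0'\big(u(x)/h\big).
\]
The function $u$ is $1$-Lipschitz and $u(\mathbf x(z))=z$. On $D$ it takes values in $[0,h]$, so $f=c_0h$ there.

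\medskip
Suppose that $c_0$ is small enough, depending only on $\beta$ and $K$. In each case \eqref{eq:etav} and \eqref{eq:oncurve} then hold, $f$ is $1$-Lipschitz, and $f|_{D_r}\in\mathcal C^\beta(D_r,K)$. Both models thus belong to $\mathcal M(\beta,r,K)$.

The set $I=\{z:\mathbf x(z)\in D\}$ is $[0,1]$ in cases I and II, and $[0,h]$ in case III. Since $\int_0^1\cos^2(z/h)\,\dd z\ge\frac14$, all three cases satisfy
\begin{equation}\label{eq:sizes}
\int_If(\mathbf x(z))^2\,\dd z\ge\tfrac14c_0^2h^{2\gamma},\qquad
E_\eta:=\min\Big\{\sup_\RR\eta^2,\int_\RR\eta^2\Big\}\le Cc_0^2h^{2\gamma+2},
\end{equation}
with an absolute constant $C$.

\subsection{Conclusion}

Consider the targets that belong to a fixed network class containing those of cases II and III. If they are smooth on $D$, Theorems~\ref{thm:main} and~\ref{thm:lower} show that $M\gtrsim N^{2/3}$ is necessary and sufficient for the uniform rate $1/N$, up to logarithms. If $b^i$ is smooth near $D$, the threshold is $N^{1/3}$.

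Theorem~\ref{thm:lower} identifies the best power of $\Delta$ in an oracle inequality. It does not determine the minimax risk of a fixed compositional class on coarser grids. We also do not claim that the exponents in \eqref{eq:new} are optimal. For $\beta=1$ the lower bound is of order $\Delta(N\Delta)^{-1/2}$, which has the form of the middle term of \eqref{eq:new} with exponent $1/2$.

\section{Proofs}\label{sec:proofs}

The proof of Theorem~\ref{thm:main} has two steps. Proposition~\ref{prop:oracle} bounds the risk in terms of the conditional bias of the loss. Propositions~\ref{prop:smooth} and~\ref{prop:reweighted} bound that bias.

Since $|b|+|\sigma|\le CV$, the Burkholder--Davis--Gundy and Gronwall inequalities give the usual estimates, for $t\le2$, $p\ge2$ and $y,y'\in\RR^d$:
\begin{gather}
\Big\|\sup_{u\le t}|X^y_u-y|\Big\|_{L^p}\le C_pV(y)\sqrt t,\qquad \|X^y_t-X^{y'}_t\|_{L^2}\le C|y-y'|,\label{eq:mom}\\
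\|X_t^y-y-\sigma(y)B_t\|_{L^2}\le CV(y)\,t,\qquad |\EE X^y_t-y|\le CV(y)\,t.\label{eq:euler}
\end{gather}
By the Markov property,
\begin{equation}\label{eq:condY}
\EE_mY_{m+j}=\frac1\Delta\int_{j\Delta}^{(j+1)\Delta}P_tb^i(X_{t_m})\,\dd t .
\end{equation}

Each loss in Theorem~\ref{thm:main} has $k\le2\Delta^{-1/2}$, and its weights $c_{m,j}$ are determined by the path up to time $t_{m+k}$. They also satisfy $|c_{m,j}|\le\Gamma_j$ for nonrandom numbers with sum $\Gamma\ge1$. We can take $\Gamma\le2$ for the one-step and two-step losses. For the reweighted loss, the eigenvalues of $I_d+\hat a_mS_m$ lie in $[1,J]$. Hence $0\le w_m\le J^{d/2}$, and we can take $\Gamma\le3J^{2+d/2}$.

For one path, define
\[
\omega_m=\sum_jc_{m,j},\qquad U_m=\one_D(X_{t_m})\sum_jc_{m,j}\big(Y_{m+j}-f_0(X_{t_m})\big),\qquad e_m=\EE_mU_m .
\]
The squared bias of the loss and the weighted risk of a nonrandom function $f$ are
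\[
\calB=\frac1M\sum_{m<M}\EE e_m^2,\qquad \calR_\omega(f)=\frac1M\sum_{m<M}\EE\big[\omega_m\,(f-f_0)^2(X_{t_m})\big].
\]
For the one-step and two-step losses, $\omega_m=1$ and $\calR_\omega(f)=\|f-f_0\|_\mu^2$.

\subsection{Upper Bound of the Weighted Risk}

Let $\calF^\star=\{\lambda f+(1-\lambda)f':f,f'\in\calF,\ \lambda\in[0,1]\}$. Write $\Av$ for the average over the $N$ observed paths, and $\|g\|_N^2=\Av\frac1M\sum_{m<M}g(X_{t_m})^2$.

\begin{prop}\label{prop:oracle}
Let $\hat f$ take values in $\calF^\star$, let $\bar f\in\calF$ be nonrandom, and let $\kappa\in(0,1]$. If $\|\cdot\|$ denotes either $\|\cdot\|_\mu$ or $\|\cdot\|_N$, then
\[
\EE\calR_\omega(\hat f)-\calR_\omega(\bar f)\le\EE\big[\calQ(\hat f)-\calQ(\bar f)+\kappa\|\hat f-\bar f\|^2\big]+\frac C\kappa\Big(\calB+\Gamma^2\Delta^4+k\Gamma^2F^2\frac HN\Big).
\]
\end{prop}

Two lemmas are needed.

\begin{lem}[{\citealp[Lemma 4.13]{Oga2024}}]\label{lem:cover}
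For $s\ge2$ and $\delta\in(0,1)$, the class $\calF$ has a $\delta$-net for $\|\cdot\|_\infty$ whose log-cardinality is at most $Cs(L\log s+\log d+\log(1/\delta))$, with $C$ universal.
\end{lem}

\begin{lem}\label{lem:noise}
One can write $U_m=\epsilon_m+U'_m$, where $\epsilon_m$ is determined by the path up to time $t_{m+k}$ and
\[
\EE_m e^{\lambda\epsilon_m}\le e^{C\lambda^2\Gamma^2/\Delta}\quad(\lambda\in\RR),\qquad \EE (U_m')^2\le\EE e_m^2+C\Gamma^2\Delta^4 .
\]
\end{lem}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
Let $\calH=\calF^\star-\bar f$ and $\hat g=\hat f-\bar f$. For nonrandom $g$, put
\begin{gather*}
\Lambda_g=\frac1M\sum_{m<M}\omega_m\big[g\,(g+2\bar f-2f_0)\big](X_{t_m}),\qquad \nu(g)=\EE\Lambda_g-\Av\Lambda_g,\\
\mathcal Z(g)=\Av\frac1M\sum_{m<M}g(X_{t_m})\,\epsilon_m .
\end{gather*}
The elements of $\calH$ vanish outside $D$. Expanding the squares in \eqref{eq:loss} therefore gives
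\begin{equation}\label{eq:basic}
\calR_\omega(\hat f)-\calR_\omega(\bar f)=\calQ(\hat f)-\calQ(\bar f)+\nu(\hat g)+2\mathcal Z(\hat g)+2\Av\frac1M\sum_{m<M}\hat g(X_{t_m})U'_m .
\end{equation}
By Lemma~\ref{lem:noise}, the last term has expectation at most $\kappa\EE\|\hat g\|_N^2+\kappa^{-1}(\calB+C\Gamma^2\Delta^4)$.

Apply Lemma~\ref{lem:cover} to the two networks in the definition of $\calF^\star$, and discretize $\lambda$. Since $F\ge1$, this gives for each $l\ge0$ a $(2^{-l}F/N)$-net $\calH_l$ of $\calH$ with $\log|\calH_l|\le C(1+l)H$. We shall use the elementary fact that $\EE\max_{a\le n}\chi_a\le\lambda^{-1}\log n$ whenever $\lambda>0$ and $\EE e^{\lambda\chi_a}\le1$ for every $a$.

\emph{The term $\nu$.} For $g\in\calH$ we have $|\Lambda_g|\le8\Gamma F^2$ and $\EE\Lambda_g^2\le16\Gamma^2F^2\|g\|_\mu^2$. Take $\lambda=\kappa/(16\Gamma^2F^2)$. Independence of the paths and the inequality $e^x\le1+x+x^2$ for $|x|\le1$ give
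\[
\EE\exp\big\{\lambda N\big(\pm\nu(g)-\kappa\|g\|_\mu^2\big)\big\}\le1 .
\]
Replacing $g$ by its nearest point in $\calH_0$ changes $\nu(g)$ and $\|g\|_\mu^2$ by at most $C\Gamma F^2/N$. Hence
\begin{equation}\label{eq:nu}
\EE|\nu(\hat g)|\le\kappa\,\EE\|\hat g\|_\mu^2+C\Gamma^2F^2H/(\kappa N).
\end{equation}
The same argument, with $\frac1M\sum_mg(X_{t_m})^2$ in place of $\Lambda_g$ and $\kappa=\frac12$, yields
\begin{equation}\label{eq:norms}
\EE\big|\|\hat g\|_N^2-\|\hat g\|_\mu^2\big|\le\tfrac12\EE\|\hat g\|_\mu^2+CF^2H/N .
\end{equation}

\emph{The term $\mathcal Z$.} Let $g$ be bounded and nonrandom. When $m$ runs over one residue class modulo $k$, successive conditioning and Lemma~\ref{lem:noise} give
\[
\EE\exp\sum_m\Big(k\lambda g(X_{t_m})\epsilon_m-Ck^2\lambda^2\Gamma^2g(X_{t_m})^2/\Delta\Big)\le1 .
\]
Combine the $k$ classes by H\"older's inequality, replace $\lambda$ by $\lambda/(NM)$, and multiply over the paths. Since $M\Delta=T$, we obtain
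\begin{equation}\label{eq:mgf}
\EE\exp\big(\lambda\mathcal Z(g)-v_N\lambda^2\|g\|_N^2\big)\le1,\qquad v_N=Ck\Gamma^2/N .
\end{equation}
With $\lambda=\kappa/v_N$, it follows that $\EE\max_{g\in\calH_0}(\mathcal Z(g)-\kappa\|g\|_N^2)\le Cv_NH/\kappa$.

Let $g_l$ be the nearest point to $g$ in $\calH_l$. The differences $g_{l+1}-g_l$ take at most $e^{C(1+l)H}$ values, each of supremum norm at most $2^{1-l}F/N$. By \eqref{eq:mgf}, $\mathcal Z(g)$ is sub-Gaussian with variance factor $2v_N\|g\|_\infty^2$. As $\mathcal Z$ is linear and continuous,
\[
\EE\sup_{g\in\calH}\big(\mathcal Z(g)-\mathcal Z(g_0)\big)\le C\sum_{l\ge0}\frac{2^{-l}F}N\sqrt{v_N(1+l)H}\le C\Big(\frac{F^2}{N^2}+v_NH\Big).
\]
Also $\|g_0\|_N^2\le\|g\|_N^2+4F^2/N$. Consequently
\begin{equation}\label{eq:Zbound}
\EE\mathcal Z(\hat g)\le\kappa\,\EE\|\hat g\|_N^2+Ck\Gamma^2F^2H/(\kappa N).
\end{equation}

Insert \eqref{eq:nu} and \eqref{eq:Zbound} in \eqref{eq:basic}. The quadratic terms add up to $\kappa\EE\|\hat g\|_\mu^2+3\kappa\EE\|\hat g\|_N^2$. By \eqref{eq:norms}, this is at most $6\kappa\EE\|\hat g\|^2+CF^2H/N$ for either norm. Replacing $\kappa$ by $\kappa/6$ completes the proof.
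\end{proof}

\subsection{Upper Bound of $\calB$ for a Smooth Target}

\begin{prop}\label{prop:smooth}
Under \eqref{eq:smooth}, $\calB\le C\Delta^{\gamma\wedge2}$ for the one-step loss and $\calB\le C\Delta^\gamma$ for the two-step loss.
\end{prop}

When $r=0$ we have to control the steps that leave $D$. Without ellipticity, the process may spend all its time near the boundary. The next lemma, which is in the spirit of Tanaka's formula, shows that the total expected overshoot is nevertheless bounded.

\begin{lem}\label{lem:boundary}
$\displaystyle\sum_{m<M}\EE\Big[\one_D(X_{t_m})\sup_{t\le2\Delta}P_t\rho(X_{t_m})\Big]\le C$.
\end{lem}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
Throughout, $x\in D$ and $t\le2\Delta$. If $\beta=1$, then $|P_tb^i(x)-b^i(x)|\le C\sqrt t$ by \eqref{eq:mom}, and \eqref{eq:condY} gives $\calB\le C\Delta$. Assume now that $\beta>1$.

\emph{The case $r=0$.} Let $\pi$ be the projection onto $D$. We have $|b^i(y)-b^i(\pi y)|\le L_b\rho(y)$ and $|\pi y-x|\le|y-x|$. Taylor's formula between $x$ and $\pi y$, which stays inside $D$, thus gives
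\[
|b^i(y)-b^i(x)-\nabla f_0(x)\cdot(y-x)|\le C\big(|y-x|^\gamma+\rho(y)\big),\qquad y\in\RR^d .
\]
By \eqref{eq:mom} and \eqref{eq:euler}, $|P_tb^i(x)-b^i(x)|\le C(\Delta^{\gamma/2}+P_t\rho(x))$. Moreover $P_t\rho(x)\le C\sqrt\Delta$. For both losses, \eqref{eq:condY} now yields
\[
e_m^2\le C\Delta^\gamma+C\sqrt\Delta\;\one_D(X_{t_m})\sup_{t\le2\Delta}P_t\rho(X_{t_m}).
\]
Lemma~\ref{lem:boundary} gives $\calB\le C(\Delta^\gamma+\sqrt\Delta/M)\le C\Delta^\gamma$.

\emph{The case $r>0$.} Let $u=\chi b^i$, where $\chi$ is a smooth cutoff that equals one on $D_{r/2}$ and is supported in the interior of $D_r$. Then $u$ has a bounded $\gamma$-H\"older norm on $\RR^d$. The function $b^i-u$ vanishes on $D_{r/2}$ and grows at most linearly. Hence $|b^i-u|(y)\le C|y-x|^3$, and
\[
|P_tb^i(x)-P_tu(x)|\le C\Delta^{3/2}.
\]
Taylor's formula, \eqref{eq:mom} and \eqref{eq:euler} give $|P_tu(x)-u(x)|\le C\Delta^{(\gamma\wedge2)/2}$. Thus $e_m^2\le C\Delta^{\gamma\wedge2}$ for both losses and every $m$.

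It remains to treat the two-step loss when $2<\gamma\le3$. The function $\mathcal Au=b\cdot\nabla u+\frac12\operatorname{tr}(\sigma\sigma^\top\nabla^2u)$ has compact support. It is $(\gamma-2)$-H\"older, because $b$ and $\sigma$ are Lipschitz. By Dynkin's formula and \eqref{eq:mom},
\[
P_tu(x)=u(x)+\int_0^tP_{t'}\mathcal Au(x)\,\dd t'=f_0(x)+t\,\mathcal Au(x)+O(\Delta^{\gamma/2}).
\]
For $m\le M-2$, the coefficient of $\mathcal Au(X_{t_m})$ in $e_m$ is $\frac32\cdot\frac\Delta2-\frac12\cdot\frac{3\Delta}2=0$. Hence $e_m^2\le C\Delta^\gamma$. The index $M-1$ contributes at most $C\Delta^2/M\le C\Delta^3$ to $\calB$.
\end{proof}

\subsection{Upper Bound of $\calB$ for the Reweighted Loss}

In this subsection $1\le J\le\Delta^{-1/(3d+30)}$ and $\tau=\Delta/J$. In particular $J^3\Delta\le1$ and $\Gamma^2\le9/\Delta$.

\begin{prop}\label{prop:reweighted}
The reweighted loss satisfies $\calB\le C\Delta/J$. For every $f\in\calF$,
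\begin{equation}\label{eq:weighted}
\big|\calR_\omega(f)-\|f-f_0\|_\mu^2\big|\le C\Delta^{1/55}\|f-f_0\|_\mu^2+CF^2\Delta^2 .
\end{equation}
\end{prop}

The following lemma makes precise the sense in which $w_m$ shortens a step.

\begin{lem}\label{lem:tilt}
For $\ell\le m\le M-J-1$ there is an event $\Omega_m\subset\{X_{t_m}\in D\}$, determined by the path up to time $t_m$, with $\PP(\{X_{t_m}\in D\}\setminus\Omega_m)\le C\Delta^4$ and with the following property. On $\Omega_m$, writing $x=X_{t_m}$, we have $|\EE_mw_m(\xi_m)-1|\le CJ^{-3}\Delta^{1/55}$, and every $1$-Lipschitz $\varphi:\RR^d\to\RR$ satisfies
\[
\Big|\EE_m\big[w_m(\xi_m)\varphi(\xi_m)\big]-\EE\varphi\Big(\frac{X^x_\tau-x}{\sqrt\Delta}\Big)\Big|\le C\big(J^{-5/2}+|\varphi(0)|J^{-3}\big).
\]
\end{lem}

\begin{proof}[Proof of Proposition~\ref{prop:reweighted}]
Let $\ell\le m\le M-J-1$ and work on $\Omega_m$, with $x=X_{t_m}$. Define
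\[
p(t)=P_tb^i(x),\qquad G(y)=\frac1{J\Delta}\int_0^{J\Delta}P_tb^i(y)\,\dd t,\qquad \varphi(z)=\frac{G(x+\sqrt\Delta z)-p(0)}{\sqrt\Delta}.
\]
By \eqref{eq:mom}, $\varphi$ is $C$-Lipschitz and $|\varphi(0)|\le C\sqrt J$. The weight $w_m(\xi_m)$ is known at time $t_{m+1}$. Applying \eqref{eq:condY} at the times $t_m$ and $t_{m+1}$, we get
\[
e_m=J^2\big(G(x)-p(0)\big)-J^2\sqrt\Delta\;\EE_m\big[w_m(\xi_m)\varphi(\xi_m)\big]+\frac1\Delta\int_{J\Delta}^{(J+1)\Delta}p\;-\;p(0).
\]
By Lemma~\ref{lem:tilt}, the second term equals $-J^2(P_\tau G(x)-p(0))+O(\sqrt{\Delta/J})$. The semigroup property gives
\[
J^2\big(G(x)-P_\tau G(x)\big)=\frac1\tau\int_0^\tau p-\frac1\tau\int_{J\Delta}^{J\Delta+\tau}p .
\]
Therefore
\begin{equation}\label{eq:em}
e_m=\Big(\frac1\tau\int_0^\tau p-p(0)\Big)+\Big(\frac1\Delta\int_{J\Delta}^{(J+1)\Delta}p-\frac1\tau\int_{J\Delta}^{J\Delta+\tau}p\Big)+O\big(\sqrt{\Delta/J}\big).
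\end{equation}
The first bracket is $O(\sqrt\tau)$ by \eqref{eq:mom}. By \eqref{eq:euler}, $p(t)=\EE b^i(x+\sqrt t\,\sigma(x)\zeta)+O(t)$ with $\zeta\sim\calN(0,I_d)$. Hence
\[
|p(t)-p(t')|\le C\big(|\sqrt t-\sqrt{t'}|+t+t'\big).
\]
The second bracket in \eqref{eq:em} is thus $O(\sqrt{\Delta/J}+J\Delta)$. Since $J^3\Delta\le1$, we conclude that $e_m^2\le C\Delta/J$ on $\Omega_m$.

On $\{X_{t_m}\in D\}\setminus\Omega_m$, \eqref{eq:mom} gives $e_m^2\le C\Gamma^2/\Delta$. This event contributes at most $C\Gamma^2\Delta^3\le C\Delta^2$ to $\EE e_m^2$. There are at most $\ell+J\le3\Delta^{-1/2}$ remaining indices, each with $e_m^2\le C\Delta$. They contribute at most $C\Delta^{3/2}$ to $\calB$. Altogether, $\calB\le C\Delta/J$.

Finally, $\omega_m=1+J^2(1-w_m(\xi_m))$ for $\ell\le m\le M-J-1$, and $\omega_m=1$ otherwise. Lemma~\ref{lem:tilt} gives $|\EE_m\omega_m-1|\le C\Delta^{1/55}$ on $\Omega_m$. The exceptional events contribute at most $CF^2\Gamma\Delta^4$ to the left side of \eqref{eq:weighted}, which proves that inequality.
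\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In (a), we have $k\Gamma^2\le18J^{d+5}$ and $\Gamma^2\Delta^4+\Delta^2\le C\Delta/J$. In (b), we have $k,\Gamma\le2$. By Propositions~\ref{prop:smooth} and~\ref{prop:reweighted}, the last term in Proposition~\ref{prop:oracle} is at most $CF^2\mathcal E/\kappa$ in every case. For $J=1$ we may use Proposition~\ref{prop:smooth} with $\beta=1$.

In (a), we may assume that the coefficient $C\Delta^{1/55}$ in \eqref{eq:weighted} is at most $\varepsilon/8$. Otherwise $\mathcal E\ge\Delta^2$ is bounded below, and \eqref{eq:main} follows from $\calR(\hat f,f_0)\le4F^2$.

Apply Proposition~\ref{prop:oracle} with $\kappa=\varepsilon/16$ and the norm $\|\cdot\|_\mu$. We have $\EE[\calQ(\hat f)-\calQ(\bar f)]\le\Psi(\hat f)$ and $\|\hat f-\bar f\|_\mu^2\le2\|\hat f-f_0\|_\mu^2+2\|\bar f-f_0\|_\mu^2$. Hence
\[
\big(1-\tfrac\varepsilon4\big)\calR(\hat f,f_0)\le\Psi(\hat f)+\big(1+\tfrac\varepsilon4\big)\calR(\bar f,f_0)+CF^2\mathcal E .
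\]
Since $(4+\varepsilon)/(4-\varepsilon)\le1+\varepsilon$, taking the infimum over $\bar f\in\calF$ proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:star}]
We use a version of the geometric inequality of \citet{LRS2015}. The class $\calF$ is compact, so measurable minimizers exist. As $\omega_m=1$, the loss $\calQ(f)$ is the sum of $\|f\|_N^2$ and an affine function of $f$. Fix $\bar f\in\calF$ and let $\delta=\calQ(\bar f)-\calQ(\hat f_\star)$. Comparison with the midpoint of $[\hat f_1,\bar f]$ gives $\|\hat f_1-\bar f\|_N^2\le4\delta$. Since $\hat f_\star$ minimizes $\calQ$ on a segment containing $\hat f_1$, we also have $\|\hat f_1-\hat f_\star\|_N^2\le\calQ(\hat f_1)-\calQ(\hat f_\star)\le\delta$. Thus $\|\hat f_\star-\bar f\|_N^2\le9\delta$. Now apply Proposition~\ref{prop:oracle} with $\kappa=1/9$ and the norm $\|\cdot\|_N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:comp}]
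For these architectures, $\inf_{f\in\calF}\|f-f_0\|_\infty^2\lesssim\phi_N$ by the proof of Theorem 1 of \citet{SH2020}. Also $H/N\lesssim R_N$. If $\beta_\circ>1$, the chain rule gives \eqref{eq:smooth} with $r=0$, smoothness $\beta_\circ\wedge\frac32$, and a radius depending only on the class. If $\beta_\circ=1$, the same condition follows from Assumption~\ref{as:lip}. The three claims now follow from Theorem~\ref{thm:main} and Remark~\ref{rem:J}.
\end{proof}

\subsection{Lower Bound of $\calR(\hat f,f_0)$}

Let $\PP_0$ and $\PP_1$ be the laws of the data in the two models of Section~\ref{sec:models}.

\begin{lem}\label{lem:KL}
The Kullback--Leibler divergence satisfies $\mathrm{KL}(\PP_0\,\|\,\PP_1)\le\frac32NME_\eta$. In both models and for every $t\le T$, the density of $Z_t$ is at least $c_T>0$ on $[0,1]$, where $c_T$ depends only on $T$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
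(a) Take $h=(NM)^{-1/(2\gamma+2)}$. By \eqref{eq:sizes} and Lemma~\ref{lem:KL}, the divergence is at most $\frac12$ if $c_0$ is small. Pinsker's inequality then gives $\int\min(\dd\PP_0,\dd\PP_1)\ge\frac12$. Put
\[
Q_\theta=\int_I(\hat f-\theta f)^2(\mathbf x(z))\,\dd z .
\]
The risk in model $\theta$ is at least $c_T\int Q_\theta\,\dd\PP_\theta$. By \eqref{eq:sizes}, $Q_0+Q_1\ge c_0^2h^{2\gamma}/8$ for every data set. The sum of the two risks is therefore at least $c_Tc_0^2h^{2\gamma}/16$. Since $h^{2\gamma}=(NM)^{-\gamma/(\gamma+1)}$, this proves (a).

(b) Take $M=\lceil N^{1/\gamma'}\rceil$ and the two models from (a). For large $N$ we have $\Delta\le1$, $\Delta^{\gamma'}\lesssim1/N$ and $1/h\le N$. Every network class contains the target $0$. In cases II and III, the other target is a network with two hidden units, one of which is constant.

For case I we use \citet[Theorem III.8]{EPGB2021}. For $a\ge1$ and $\delta\in(0,\frac12)$, it provides a ReLU network of bounded width, with parameters in $[-1,1]$ and depth $O(\log^2(1/\delta)+\log\lceil a\rceil)$, that approximates $\cos(ax)$ on $[-1,1]$ within $\delta$. Take $a=1/h$ and $\delta=1/N$. Multiply the output by $c_0h^\beta\le1$, and realize the output bias with a constant hidden unit.

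In each case we obtain a class $\calF$ with $F=3$ and $L,s=O(\log^2N)$, whose approximation error is at most $N^{-2}$ in both models. Then $H=O(\log^5N)$, and the proposed upper bound is $O(N^{-1}\log^{A+5}N)$. By (a), one of the two risks is at least a constant times
\[
N^{-(1+1/\gamma')/(1+1/\gamma)} .
\]
Since $\gamma'>\gamma$, this exceeds the proposed bound for large $N$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Audibert(2007)]{Audibert2007}
Audibert, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. \emph{Advances in Neural Information Processing Systems} 20.

\bibitem[Comte and Genon-Catalot(2020)]{Comte2020}
Comte, F. and Genon-Catalot, V. (2020). Nonparametric drift estimation for i.i.d. paths of stochastic differential equations. \emph{Ann. Statist.} 48, 3336--3365.

\bibitem[Comte et~al.(2007)]{Comte2007}
Comte, F., Genon-Catalot, V. and Rozenholc, Y. (2007). Penalized nonparametric mean square estimation of the coefficients of diffusion processes. \emph{Bernoulli} 13, 514--543.

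\bibitem[Denis et~al.(2021)]{Denis2021}
Denis, C., Dion-Blanc, C. and Martinez, M. (2021). A ridge estimator of the drift from discrete repeated observations of the solution of a stochastic differential equation. \emph{Bernoulli} 27, 2675--2713.

\bibitem[Elbr\"achter et~al.(2021)]{EPGB2021}
Elbr\"achter, D., Perekrestenko, D., Grohs, P. and B\"olcskei, H. (2021). Deep neural network approximation theory. \emph{IEEE Trans. Inform. Theory} 67, 2581--2623.

\bibitem[Fan and Zhang(2003)]{FanZhang2003}
Fan, J. and Zhang, C. (2003). A reexamination of diffusion estimators with applications to financial model validation. \emph{J. Amer. Statist. Assoc.} 98, 118--134.

\bibitem[Gobet et~al.(2004)]{GHR2004}
Gobet, E., Hoffmann, M. and Rei{\ss}, M. (2004). Nonparametric estimation of scalar diffusions based on low frequency data. \emph{Ann. Statist.} 32, 2223--2253.

\bibitem[Hoffmann(1999)]{Hoffmann1999}
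Hoffmann, M. (1999). Adaptive estimation in diffusion processes. \emph{Stochastic Process. Appl.} 79, 135--163.

\bibitem[Kessler(1997)]{Kessler1997}
Kessler, M. (1997). Estimation of an ergodic diffusion from discrete observations. \emph{Scand. J. Statist.} 24, 211--229.

\bibitem[Liang et~al.(2015)]{LRS2015}
Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. \emph{Proceedings of the 28th Conference on Learning Theory}.

\bibitem[Noguchi and Ogihara(2026)]{Noguchi2026}
Noguchi, T. and Ogihara, T. (2026). Drift estimation for a multi-dimensional L\'evy-driven stochastic differential equation using deep neural networks. arXiv:2610.09813.

\bibitem[Oga and Koike(2024)]{Oga2024}
Oga, A. and Koike, Y. (2024). Drift estimation for a multi-dimensional diffusion process using deep neural networks. \emph{Stochastic Process. Appl.} 170, 104240.

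\bibitem[Ribordy(2026)]{Ribordy2026}
Ribordy, M. (2026). Minimax estimation of the diffusion coefficient of a multidimensional stochastic process via neural networks. arXiv:2612.43998.

\bibitem[Schmidt-Hieber(2020)]{SH2020}
Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.} 48, 1875--1897. Correction, with D. Vu, \emph{Ann. Statist.} 52 (2024).

\bibitem[Stanton(1997)]{Stanton1997}
Stanton, R. (1997). A nonparametric model of term structure dynamics and the market price of interest rate risk. \emph{J. Finance} 52, 1973--2002.

\bibitem[Vershynin(2018)]{Vershynin2018}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem[Wanner and Mezi\'c(2023)]{Wanner2023}
Wanner, M. and Mezi\'c, I. (2023). On higher order drift and diffusion estimates for stochastic SINDy. arXiv:2306.17814.

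\bibitem[Zhao et~al.(2025)]{ZLH2025}
Zhao, Y., Liu, Y. and Hoffmann, M. (2025). Drift estimation for diffusion processes using neural networks based on discretely observed independent paths. arXiv:2511.11161.

\bibitem[Zhao et~al.(2026)]{ZFL2026}
Zhao, Y., Fan, J. and Liu, Y. (2026). Plug-in classification of drift functions in diffusion processes using neural networks. arXiv:2602.02791.

\end{thebibliography}

\appendix
\section{Detailed Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Let $T_m=\inf\{t\ge t_m:|X_t-X_{t_m}|\ge1\}$. Define $Y^\circ_{m,j}$ like $Y_{m+j}$, but from the path stopped at $T_m$. Define $U^\circ_m$ like $U_m$, with the same weights and with $Y^\circ_{m,j}$ in place of $Y_{m+j}$. Put
\[
\epsilon_m=U_m^\circ-\EE_mU_m^\circ,\qquad U'_m=e_m+(U_m-U_m^\circ)-\EE_m(U_m-U_m^\circ).
\]
Both variables vanish if $X_{t_m}\notin D$, so assume that $X_{t_m}\in D$.

On $[t_m,T_m]$ the coefficients are bounded by $C$. Hence $Y^\circ_{m,j}-f_0(X_{t_m})$ is the sum of a bounded term and of $\Delta^{-1}$ times an increment of a continuous martingale, whose quadratic variation is at most $C\Delta$. Such an increment is sub-Gaussian, so
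\[
\big(\EE_m|Y^\circ_{m,j}-f_0(X_{t_m})|^p\big)^{1/p}\le C\sqrt{p/\Delta},\qquad p\ge1 .
\]
Minkowski's inequality gives $(\EE_m|\epsilon_m|^p)^{1/p}\le C\Gamma\sqrt{p/\Delta}$. For a centered variable, these moment bounds imply the stated bound on the Laplace transform \citep[Proposition 2.5.2]{Vershynin2018}.

Next, $k\Delta\le2\sqrt\Delta$. By \eqref{eq:mom} with $p=40$, the event $\{T_m<t_{m+k}\}$ has conditional probability at most $C\Delta^{10}$. Outside this event, $U_m=U_m^\circ$. Applying \eqref{eq:mom} at $t_{m+j}$ and then at $t_m$ gives $\EE_mY_{m+j}^4\le C\Delta^{-2}$. By the Cauchy--Schwarz inequality,
\[
\EE_m(U_m-U_m^\circ)^2\le C\Gamma^2\Delta^{-1}\Delta^5 .
\]
The lemma follows because $\EE_m(U'_m)^2\le e_m^2+\EE_m(U_m-U_m^\circ)^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:boundary}]
The function $V=1+\rho$ is convex and $1$-Lipschitz. By Jensen's inequality and \eqref{eq:euler}, there is $c>0$ such that
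\[
P_tV(y)\ge V(\EE X_t^y)\ge(1-ct)V(y),\qquad t\le2,\ y\in\RR^d .
\]
Apply this $n$ times with step $t/n$ and let $n\to\infty$. We obtain $P_tV\ge e^{-ct}V$ for all $t\ge0$. Thus $t\mapsto e^{ct}P_tV(y)$ is nondecreasing, and
\[
\Upsilon:=e^{2c\Delta}P_{2\Delta}V-V\ge0\quad\text{on }\RR^d .
\]
For $x\in D$ and $t\le2\Delta$, we have $P_t\rho(x)=P_tV(x)-V(x)\le\Upsilon(x)$. For $x\in D$, telescoping gives
\begin{align*}
\sum_{m<M}P_{t_m}\Upsilon(x)&\le\sum_{m<M}e^{ct_m}P_{t_m}\Upsilon(x)=\sum_{m<M}\big(e^{ct_{m+2}}P_{t_{m+2}}V(x)-e^{ct_m}P_{t_m}V(x)\big)\\
&\le2e^{c(T+1)}P_{T+1}V(x)\le C .
\end{align*}
The last inequality follows by iterating $P_tV\le CV$ for $t\le1$, a consequence of \eqref{eq:mom}. For a general initial law, the terms in the statement vanish before the first grid time at which $X$ lies in $D$. The Markov property at that time bounds their sum by $\sup_{x\in D}\sum_{m<M}P_{t_m}\Upsilon(x)\le C$.
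\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
Let $a=\sigma\sigma^\top$, and define
\[
\delta_m=\calW_2\big(\calN(0,\hat a_m),\calN(0,a(X_{t_m}))\big),\qquad \Omega_m=\{X_{t_m}\in D,\ \delta_m\le\Delta^{1/5}\}.
\]

\emph{Step 1: the exceptional event.} Condition on $X_{t_{m-\ell}}=y$, and note that $\ell\Delta\le2\sqrt\Delta$. If $\rho(y)>1$, then $V(y)\le2\rho(y)$. Markov's inequality and \eqref{eq:mom} show that $X_{t_m}\in D$ has conditional probability at most $C_p\Delta^{p/4}$.

Suppose that $\rho(y)\le1$. For $m-\ell\le l<m$, let $\zeta_l=(B_{t_{l+1}}-B_{t_l})/\sqrt\Delta$. The Burkholder--Davis--Gundy inequality and \eqref{eq:mom} give $\|\xi_l-\sigma(y)\zeta_l\|_{L^p}\le C_p\Delta^{1/4}$. Let $\Xi$ and $\Theta$ be the $d\times\ell$ matrices with columns $\xi_l/\sqrt\ell$ and $\zeta_l/\sqrt\ell$, so that $\hat a_m=\Xi\Xi^\top$. For two matrices $A_1,A_2$ of the same size, using a common Gaussian vector shows that
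\[
\calW_2\big(\calN(0,A_1A_1^\top),\calN(0,A_2A_2^\top)\big)\le|A_1-A_2| .
\]
By the triangle inequality,
\[
\delta_m\le|\Xi-\sigma(y)\Theta|+|\sigma(y)|\,\big|(\Theta\Theta^\top)^{1/2}-I_d\big|+|\sigma(y)-\sigma(X_{t_m})| .
\]
The first and third terms are $O(\Delta^{1/4})$ in $L^p$. For the second, $|(\Theta\Theta^\top)^{1/2}-I_d|\le|\Theta\Theta^\top-I_d|$. The matrix $\Theta\Theta^\top-I_d$ is an average of $\ell$ independent, identically distributed, centered matrices with moments of all orders. Its $L^p$ norm is therefore $O(\ell^{-1/2})=O(\Delta^{1/4})$. Thus $\delta_m>\Delta^{1/5}$ has conditional probability at most $C_p\Delta^{p/20}$. Taking $p=80$ proves the probability bound, uniformly in $y$.

\emph{Step 2: comparison with a Gaussian vector.} Fix a past in $\Omega_m$ and drop the index $m$. By \eqref{eq:euler}, the conditional law of $\xi$ can be coupled with $\zeta\sim\calN(0,\hat a)$ so that $\|\xi-\zeta\|_{L^2}\le C\Delta^{1/5}$. Also $\|\xi\|_{L^2}\le C$. The eigenvalues of $S$ are at most $J^5$, so $|\nabla w|\le J^{(d+5)/2}$. Together with $w\le J^{d/2}$, this gives
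\begin{align*}
|w(\xi)-w(\zeta)|&\le J^{(d+5)/2}|\xi-\zeta|,\\
|w(\xi)\varphi(\xi)-w(\zeta)\varphi(\zeta)|&\le J^{(d+5)/2}\big(1+|\varphi(0)|+|\xi|\big)|\xi-\zeta| .
\end{align*}
Since $(d+11)/(6d+60)\le2/11$, we have $J^{(d+11)/2}\le\Delta^{-2/11}$. Hence $J^{(d+5)/2}\Delta^{1/5}\le J^{-3}\Delta^{1/55}$, and
\begin{equation}\label{eq:gauss}
\begin{aligned}
|\EE w(\xi)-\EE w(\zeta)|&\le CJ^{-3}\Delta^{1/55},\\
\big|\EE[w(\xi)\varphi(\xi)]-\EE[w(\zeta)\varphi(\zeta)]\big|&\le C(1+|\varphi(0)|)J^{-3}.
\end{aligned}
\end{equation}

\emph{Step 3: the effect of the weight.} Work in an eigenbasis of $\hat a$. The function $w$ factorizes over the coordinates, and it is the density of a Gaussian law $\calN(0,\tilde a)$ with respect to $\calN(0,\hat a)$. An eigenvalue $\alpha\ge0$ of $\hat a$ corresponds to the eigenvalue
\[
\frac{\alpha(\alpha+J^{-4})}{J\alpha+J^{-4}}\in\Big[\frac\alpha J,\ \frac\alpha J+J^{-5}\Big]
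\]
of $\tilde a$. In particular $\EE w(\zeta)=1$, and $\calW_2(\calN(0,\tilde a),\calN(0,\hat a/J))\le\sqrt d\,J^{-5/2}$.

By the definition of $\Omega_m$ and by \eqref{eq:euler}, the distance from $\calN(0,\hat a/J)$ to the law of $(X^x_\tau-x)/\sqrt\Delta$ is at most $\Delta^{1/5}+C\sqrt\Delta\le CJ^{-3}$. Therefore
\[
\Big|\EE[w(\zeta)\varphi(\zeta)]-\EE\varphi\Big(\frac{X^x_\tau-x}{\sqrt\Delta}\Big)\Big|\le CJ^{-5/2}.
\]
Together with \eqref{eq:gauss}, this proves both inequalities. The argument holds for each fixed past, so $\varphi$ may depend on it.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:KL}]
The curve $\mathbf x$ is the same in both models and is injective. Observing $X$ is thus equivalent to observing $Z$. For $\theta=0$, the process $Z$ is a Brownian motion. For $\theta=1$, we use the Lamperti transform
\[
\Phi(z)=\int_0^z(1+\eta)^{-1/2},\qquad \psi(z)=\Phi(z)-z,\qquad |\psi'|\le|\eta|\le\tfrac12 .
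\]
It\^o's formula and \eqref{eq:Z} give $\Phi(Z_t)=\Phi(Z_0)+B^1_t$.

Since $\Phi(0)=0$ and $\frac12\le\Phi'\le\frac32$, the density of $\Phi(Z_0)$ is bounded below on each compact interval, uniformly in $\eta$. This property is preserved by convolution with $\calN(0,t)$, uniformly in $t\le T$, and then by the map $\Phi^{-1}$. The same argument applies to $\theta=0$, and the density bound follows.

For a step from $z$ to $z+\zeta$, put $\Delta\psi=\psi(z+\zeta)-\psi(z)$. The logarithm of the ratio of the transition densities, model $0$ over model $1$, is
\[
-\log\big(1+\psi'(z+\zeta)\big)+\frac{\zeta\,(\Delta\psi)}{\Delta}+\frac{(\Delta\psi)^2}{2\Delta}.
\]
Under $\PP_0$, take $z=Z_{t_m}\sim\calN(0,1+t_m)$ and an independent $\zeta\sim\calN(0,\Delta)$. By Gaussian integration by parts, the middle term has expectation $\EE\psi'(z+\zeta)$. We have $y-\log(1+y)\le y^2$ for $|y|\le\frac12$, and $(\Delta\psi)^2\le\zeta^2\int_0^1\psi'(z+u\zeta)^2\,\dd u$. The contribution of one step to the divergence is therefore at most
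\[
\EE\,\eta(z+\zeta)^2+\frac1{2\Delta}\int_0^1\EE\big[\zeta^2\,\eta(z+u\zeta)^2\big]\,\dd u .
\]
The density of $z$ is at most one, so $\EE\,\eta(z+y)^2\le E_\eta$ for every $y\in\RR$. Conditioning on $\zeta$ bounds the last display by $\frac32E_\eta$. The initial laws agree, and summing over the $M$ steps and the $N$ paths completes the proof.
\end{proof}

\end{document}
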